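\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{de}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\done}{\hfill$\Box$}
\newcommand{\ca}[1]{{\mathcal #1}}
\newcommand{\Ri}{R_\infty}
\newcommand{\ts}{\mathsf{s}}
\newcommand{\tz}{\mathsf{o}}

\begin{document}

\title{Ideal Secret Sharing under Min-Entropy:\\
Matroid Ports and a Decidable Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which access structures admit an ideal secret sharing scheme (SSS) when both security and share size are measured by min-entropy, as proposed by Iwamoto and Shikata. Alphabets are finite, the secret is not constant, and every participant belongs to a minimal qualified set.

We first prove that every such access structure is a matroid port, whatever the distribution of the secret. We then give a necessary and sufficient condition in terms of finitely many linear programs. Hence ideality under min-entropy is decidable, whereas classical ideality is known to be undecidable.

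We also prove converse theorems. Ports of algebraic matroids, ports of matroids representable over a division ring, and classically ideal structures have ideal SSSs for every secret whose min-entropy exceeds a bound depending on the structure. If all minimal qualified sets have exactly three members, then an ideal SSS exists if and only if the structure is a matroid port. This equivalence is false for classical SSSs, and it is false under min-entropy when three is replaced by four.
\end{abstract}

\section{Introduction}
In a secret sharing scheme (SSS) \cite{Sha,Bla}, a dealer turns a secret $S$ into shares $V_1,\ldots,V_n$. The {\em qualified} sets of participants can recover $S$, and the {\em forbidden} sets learn nothing about it. Under perfect security no share can be smaller than the secret, and a scheme meeting this bound is called {\em ideal}.

Determining the access structures of ideal SSSs is a basic problem of the subject. Brickell and Davenport \cite{BD} proved that they are {\em matroid ports}, and Seymour \cite{Sey92} showed that the converse is false. K\"uhne and Yashfe \cite{KY} proved that no algorithm decides whether an access structure is ideal. Even for minimal qualified sets of size at most three, the classification of Mart\'{\i}-Farr\'e and Padr\'o \cite{MP09} leaves out the ports of rank-three matroids, some of which are not ideal \cite{Mat99}.

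A milder security criterion only asks that the view of the adversary does not improve the chance of guessing the secret in one attempt \cite{AS}. Iwamoto and Shikata \cite{IS} introduced SSSs with this criterion. They proved that the min-entropy of each share is at least that of the secret, and called a scheme ideal when equality holds. They constructed ideal non-perfect threshold schemes for a one-parameter family of non-uniform secrets over a finite field. This has no classical counterpart \cite{BSV}, and it raises the question of how far the new notion reaches: {\em which access structures are ideal under min-entropy, and for which secrets?}

The classical results do not answer this question. The theorem of Brickell and Davenport and its strengthening in \cite{MP10} need a bound on the cardinality or the Shannon entropy of the shares. Min-entropy bounds neither, since it depends on the probability of only one value. We obtain three main results.

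The first result is a Brickell--Davenport theorem for min-entropy. If an access structure is ideal for even one non-constant secret, then it is a matroid port (Theorem~\ref{thm:port}). For each non-constant binary secret, the ideal structures are exactly the ports of binary matroids (Corollary~\ref{cor:binary}).

The second result is a characterization for general access structures. Ideality is equivalent to the existence of a certain probability distribution on a finite set computed from the structure, and is therefore decidable (Theorem~\ref{thm:char}). No bound on the alphabets is assumed.

The third result is on existence. We construct ideal SSSs, for {\em every} secret of sufficiently large min-entropy, for all classically ideal structures and for all ports of matroids that are algebraic or representable over a division ring (Theorem~\ref{thm:exist}). For algebraic matroids, the closest earlier result is the theorem of Mat\'u\v{s} \cite{Mat24} that they are limits of scaled Shannon entropy functions. We also treat the structure formed by the bases of an {\em arbitrary} rank-three matroid, where min-entropy $2\log n$ is enough (Theorem~\ref{thm:plane}). For comparison, the construction of Farr\`as \cite{Far} for ports of rank-three matroids has shares up to $n$ times as long as the secret. It follows that a structure whose minimal qualified sets all have size three is ideal if and only if it is a matroid port (Corollary~\ref{cor:three}). The same statement for size four is false (Theorem~\ref{thm:vamos}).

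As in \cite{IS}, share size means min-entropy. Our shares are in general longer than the secret as bit strings, and we claim no improvement in that measure.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:nec} proves the necessary conditions, and Section~\ref{sec:char} the characterization. Sections~\ref{sec:exist} and \ref{sec:plane} contain the existence theorems, whose technical parts are proved in Appendices~\ref{app:alg} and \ref{app:plane}.

\section{Model and Security Definition}\label{sec:model}
The participants are $[n]:=\{1,\ldots,n\}$. We write $A+i$ for $A\cup\{i\}$, $A-i$ for $A\setminus\{i\}$, and $v_A$ for $(v_i)_{i\in A}$. All random variables take finitely many values. For matroid terminology, see \cite{Oxl}.

\subsection{Access Structures and Matroid Ports}
An access structure $\varGamma=(\mathscr Q,\mathscr F)$ is a partition of $2^{[n]}$ into an upward closed family $\mathscr Q$ of qualified sets and a family $\mathscr F\ni\emptyset$ of forbidden sets. Let $\mathscr Q^-$ be the family of minimal qualified sets, and $\mathscr F^+$ that of maximal forbidden sets. We assume throughout that every participant lies in a member of $\mathscr Q^-$.

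The {\em port} of a matroid on $\{0\}\cup[n]$ is the structure in which a set is qualified exactly when it spans the element $0$. Given disjoint $P,C\subseteq[n]$, call $A\subseteq P$ qualified when $A\cup C\in\mathscr Q$. The structures on $P$ obtained in this way are the {\em minors} of $\varGamma$. We use two known results.

\begin{prop}[\cite{Sey76}, see also \cite{MP10}]\label{prop:seymour}
An access structure that is not a matroid port has a minor whose minimal qualified sets are, up to renaming, one of the following:
\begin{itemize}
\item[(i)] $\{1,2\},\{2,3\},\{3,4\}$;
\item[(ii)] $\{1,2\},\{2,3\},\{2,4\},\{3,4\}$;
\item[(iii)] $\{1,3,4\},\{2,3\},\{2,4\}$;
\item[(iv)] $[m]$ and $\{j,m+1\}$ for $j\in[m]$, where $m\ge3$.
\end{itemize}
\end{prop}

\begin{prop}[\cite{MP09}]\label{prop:MP}
If $\varGamma$ is the port of a matroid of rank greater than three and its minimal qualified sets have at most three members, then $\varGamma$ is classically ideal.
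\end{prop}

\subsection{Security Criteria and Ideal SSSs}
An SSS for $\varGamma$ is a tuple of random variables $(S,V_1,\ldots,V_n)$ such that $S=f_Q(V_Q)$ for some function $f_Q$, for each $Q\in\mathscr Q$. An {\em outcome} is a value $v=(v_0,v_1,\ldots,v_n)$ of this tuple with positive probability; thus $v_0$ is its secret. The SSS is {\em perfect} if $S$ is independent of $V_F$ for all $F\in\mathscr F$. It is {\em classically ideal} if, in addition, $S$ is uniform on $d\ge2$ values and each share takes at most $d$ values.

The min-entropy and its conditional version are
\begin{align*}
\Ri(X)&:=-\log\max_x P_X(x),\\
\Ri(X|Y)&:=-\log\sum_y\max_x P_{XY}(x,y).
\end{align*}

\begin{de}[\cite{IS}]
An SSS is {\em $\Ri$-secure} if $\Ri(S|V_F)=\Ri(S)$ for all $F\in\mathscr F$. It is {\em $\Ri$-ideal} if, in addition, $\Ri(V_i)=\Ri(S)>0$ for all $i\in[n]$.
\end{de}

We have added the requirement $\Ri(S)>0$ to exclude constant secrets. We say that $\varGamma$ is {\em $\Ri$-ideal for $P_S$} if it has an $\Ri$-ideal SSS with secret distribution $P_S$, and that it is {\em $\Ri$-ideal} if this holds for some $P_S$.

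For each of $S,V_1,\ldots,V_n$ we fix a most likely value and name it $0$. Then $\Ri$-security says exactly that
\begin{align}\label{eq:sec}
\Pr[S=s,V_F=y]\le\Pr[S=0,V_F=y]
\end{align}
for all $s$, $y$ and $F\in\mathscr F$. It suffices to check $F\in\mathscr F^+$. By \eqref{eq:sec}, every possible value of $V_F$ can occur together with $S=0$. If $S$ is uniform, then \eqref{eq:sec} must be an equality, so the SSS is perfect.

\begin{prop}[{\cite[Corollary 2]{IS}}]\label{prop:lb}
Every $\Ri$-secure SSS satisfies $\Ri(V_i)\ge\Ri(S)$ for all $i\in[n]$.
\end{prop}

\section{Necessary Conditions for Ideal SSSs\\ Based on Min-entropies}\label{sec:nec}
We begin with the case of equality in Proposition~\ref{prop:lb}.

\begin{lem}\label{lem:zero}
Consider an $\Ri$-ideal SSS, and let $F\in\mathscr F$ and $F+i\in\mathscr Q$. For every outcome $v$ there is an outcome $w$ with $w_F=v_F$ and $w_i=0$. For any such $w$,
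\[
v_i=0\iff v_0=w_0 .
\]
\end{lem}

{\em Proof.} Let $y$ be a possible value of $V_F$. All outcomes $w$ with $w_F=y$ and $w_i=0$ have the same secret $\tau(y)$, which we choose arbitrarily if there is no such outcome. By \eqref{eq:sec},
\begin{align}
\Pr[V_i=0,V_F=y]&\le\Pr[S=\tau(y),V_F=y]\nonumber\\
&\le\Pr[S=0,V_F=y].\label{eq:chain}
\end{align}
Summed over $y$, both ends equal $\Pr[S=0]$. Hence both inequalities are equalities. The last term is positive, so $w$ exists. The first event in \eqref{eq:chain} is contained in the second and has the same probability, so the two contain the same outcomes. \done

We describe the passage from $v$ to $w$ as {\em zeroing $i$ while keeping $F$}. In particular, the members of a set $Q\in\mathscr Q^-$ can be zeroed one at a time, each step keeping the rest of $Q$.

\begin{thm}\label{thm:port}
Every $\Ri$-ideal access structure is a matroid port.
\end{thm}

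{\em Proof.} Suppose that $\varGamma$ is not a matroid port. Then there are forbidden sets $B_1\subseteq B_2\subseteq B_3$ and participants $a,b$ with
\begin{align*}
B_1+a+b,\quad B_2+a,\quad B_3+b&\in\mathscr Q,\\
B_1+a,\quad B_2+b&\in\mathscr F.
\end{align*}
This configuration is the short independent sequence used in \cite{MP10}. To find it, take the minor in Proposition~\ref{prop:seymour}, and let $B_1$ be the set $C$ defining it. In cases (i) and (ii), take $(a,b)=(2,3)$, $B_2=C+1$, $B_3=C+1+4$. In case (iii), make the same choice except that $B_2=C+4$. In case (iv), take $(a,b)=(m+1,1)$, $B_2=C+2$, $B_3=C\cup\{2,\ldots,m\}$.

Let $v$ be an outcome of an $\Ri$-ideal SSS for $\varGamma$. Zero $b$ while keeping $B_3$, and then zero $a$ while keeping $B_2+b$. The result $w$ satisfies $w_{B_2}=v_{B_2}$ and $w_a=w_b=0$. Its secret is $\sigma(v_{B_1}):=f_{B_1+a+b}(v_{B_1},0,0)$. Lemma~\ref{lem:zero} for $B_2$ and $a$ now shows that every outcome $v$ satisfies
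\begin{align}\label{eq:sigma}
v_a=0\iff v_0=\sigma(v_{B_1}).
\end{align}
Since $B_1+a$ is forbidden, some outcome $u$ with $u_0=0$ agrees with $w$ on $B_1+a$. Applying \eqref{eq:sigma} to $u$ gives $\sigma(v_{B_1})=0$. Hence $V_a=0$ if and only if $S=0$. The secret is not constant, so $V_a$ takes a nonzero value, and this value never occurs with $S=0$. This contradicts \eqref{eq:sec} for the forbidden set $\{a\}$. \done

The converse fails. Split eight participants into pairs $A,B,C,D$. Let the minimal qualified sets of $\varGamma_{\rm V}$ be all four-element sets other than $A\cup B$, $A\cup C$, $A\cup D$, $B\cup C$ and $B\cup D$. These are the bases of the V\'amos matroid, so $\varGamma_{\rm V}$ is the port of its free extension by a new element $0$. The classical arguments for this matroid \cite{IM,Sey92} extract information common to several pairs. We show that one bit of it survives under min-entropy.

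\begin{thm}\label{thm:vamos}
The matroid port $\varGamma_{\rm V}$ is not $\Ri$-ideal.
\end{thm}

{\em Proof.} Suppose that an $\Ri$-ideal SSS is given, and let $B=\{b,b'\}$. For $X\in\{A,C,D\}$, call an outcome $v$ {\em $X$-special} if some outcome $w$ has $w_X=v_X$ and $w_b=w_{b'}=0$. We claim that
\begin{align}\label{eq:special}
v\text{ is $X$-special and }v_b=0\ \Longrightarrow\ v_{b'}=0.
\end{align}
Choose $e\notin X\cup B$, and zero $e$ in both $v$ and $w$ while keeping $X\cup B$. The two results agree on the qualified set $X+b+e$, so they have the same secret. Lemma~\ref{lem:zero} for $X+e$ and $b'$ gives \eqref{eq:special}.

Let $v$ be $A$-special or $C$-special, and zero $b$ while keeping $A\cup C$. By \eqref{eq:special} the result vanishes on $B$, which shows that $v$ is both $A$-special and $C$-special. The same holds with $D$ in place of $C$. Thus there is a single notion of being special, and it is determined by $v_C$ as well as by $v_D$.

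Since $C\cup D\in\mathscr Q^-$, we can zero $D$ in any outcome while keeping $C$. Hence either all outcomes are special or none is. The pair $B$ lies in a minimal qualified set, so some outcome vanishes on $B$, and therefore all outcomes are special. Finally, we can zero $b$ in any outcome while keeping $b'$. Then \eqref{eq:special} shows that $V_{b'}$ is constant, a contradiction. \done

Next we extract a finite amount of data from an arbitrary $\Ri$-ideal SSS. For $Q\in\mathscr Q^-$ and $B\subseteq Q$, define
\begin{align}\label{eq:table}
T_{Q,B}:=f_Q(V_B,0_{Q\setminus B}).
\end{align}
This is the secret that $B$ would recover if the other members of $Q$ held zeros. By Lemma~\ref{lem:zero}, the argument of $f_Q$ is a possible value of $V_Q$. Applying the lemma to an outcome with this value and to $F=Q-i$, we obtain
\begin{align}\label{eq:edge}
T_{Q,B}=T_{Q,B-i}\iff V_i=0\qquad(i\in B).
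\end{align}
This already settles binary secrets, the case studied in \cite[Section IV]{IS}. For classically ideal SSSs, the corresponding result is in \cite{BC}.

\begin{cor}\label{cor:binary}
Let $P_S$ have support of size two. Then $\varGamma$ is $\Ri$-ideal for $P_S$ if and only if it is the port of a binary matroid.
\end{cor}

{\em Proof.} Take an $\Ri$-ideal SSS with secrets in $\mathbb F_2$, and let $\xi_i$ be the indicator of $V_i\ne0$. By \eqref{eq:edge}, $S=T_{Q,\emptyset}+\sum_{i\in Q}\xi_i$ for $Q\in\mathscr Q^-$. Regard $S,\xi_1,\ldots,\xi_n$ as $\mathbb F_2$-valued functions on the outcomes, modulo constants. Then every qualified set spans $S$. No forbidden set does, since it would determine $S$.

Conversely, let $p:=P_S(0)\ge1/2$. With probability $2(1-p)$, evaluate the linear forms representing the matroid at a uniformly random binary vector. Otherwise, set the secret and all shares to $0$. (Adding mass at the zero vector is the device of \cite[Section V]{IS}.) Both branches satisfy \eqref{eq:sec}, and $\Pr[V_i=0]=\Pr[S=0]=p$. \done

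\section{Characterization of Ideal SSSs\\ for General Access Structures}\label{sec:char}
We now show that the values \eqref{eq:table} and the set of zero shares suffice to rebuild an ideal SSS, and that only the equalities among these values matter for existence.

\subsection{From Tables to Shares}
Introduce two symbols $\tz,\ts$, and put
\begin{align*}
\ca I&:=\{\tz,\ts\}\cup\{(Q,B):Q\in\mathscr Q^-,\ B\subseteq Q\},\\
\ca I_F&:=\{\tz\}\cup\{(Q,B)\in\ca I:B\subseteq F\}.
\end{align*}
A {\em random table} consists of a random set $Z\subseteq[n]$ and random variables $(T_t)_{t\in\ca I}$ with values in $\mathbb Z_q$. We require that $T_\tz=0$, that each $T_{Q,\emptyset}$ is constant, and that
\begin{align}\label{eq:correct}
T_{Q,Q\setminus Z}=T_\ts\qquad(Q\in\mathscr Q^-).
\end{align}
Its secret is $S:=T_\ts$. The {\em view} of a set $F$ is
\[
Y_F:=\bigl(Z\cap F,\ (T_t)_{t\in\ca I_{F\setminus Z}}\bigr).
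\]

\noindent{\em Construction $\varPi_1$:} Given a random table, split each $T_{Q,B}$ with $B\ne\emptyset$ into $|B|$ summands, one for each member of $B$, uniformly and with fresh randomness, as in \cite{BL}. If $i\notin Z$, let $V_i$ be the list of all summands for $i$. If $i\in Z$, discard this list and let $V_i$ be a special symbol $0$, different from every list.

\begin{lem}\label{lem:real}
Suppose that $\Pr[i\in Z]=\Pr[S=0]<1$ for all $i$, and that
\begin{align}\label{eq:view}
\Pr[S=s,Y_F=y]\le\Pr[S=0,Y_F=y]
\end{align}
for all $F\in\mathscr F^+$, $s$ and $y$. Then $\varPi_1$ is an $\Ri$-ideal SSS for $\varGamma$.
\end{lem}

{\em Proof.} A set $Q\in\mathscr Q^-$ knows $Q\cap Z$. It recovers $S=T_{Q,Q\setminus Z}$ by adding summands, or outputs the constant $T_{Q,\emptyset}$ if $Q\subseteq Z$.

Let $F\in\mathscr F^+$. If $B\not\subseteq F\setminus Z$, then $F$ misses a summand of $T_{Q,B}$, so the summands it receives are independent and uniform. Hence the distribution of $V_F$ given the table depends only on $Y_F$, and \eqref{eq:view} implies \eqref{eq:sec}. Finally, $\Pr[V_i=0]=\Pr[S=0]$ gives $\Ri(V_i)\le\Ri(S)$, and Proposition~\ref{prop:lb} gives equality. \done

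\subsection{From Patterns to Tables}
A {\em pattern} is a pair $\omega=(Z,\sim)$, where $Z\subseteq[n]$ and $\sim$ is an equivalence relation on $\ca I$ with $(Q,Q\setminus Z)\sim\ts$ for all $Q\in\mathscr Q^-$. Let $\omega_F$ consist of $Z\cap F$ and the restriction of $\sim$ to $\ca I_F$. The set of patterns is finite and depends only on $\varGamma$.

\medskip
\noindent{\em Construction $\varPi_2$:} Let $\mu$ be a distribution on patterns under which $\omega_\emptyset$ is constant, and let $q>|\ca I|$. Fix distinct symbols of $\mathbb Z_q$ for the classes of $\omega_\emptyset$, using $0$ for the class of $\tz$. Draw $\omega$ from $\mu$. Give the classes of $\omega$ that meet $\ca I_\emptyset$ their fixed symbols, and assign the remaining symbols to the other classes by a uniformly random injection. Let $T_t$ be the symbol of the class of $t$, and apply $\varPi_1$.
\medskip

Let $X_F:=(Z\cap F,(T_t)_{t\in\ca I_F})$. It determines both $Y_F$ and $\omega_F$, and its distribution given $\omega$ depends only on $\omega_F$. Therefore, given a value of $X_F$ with $\omega_F=y$, the pattern has distribution $\mu(\cdot\,|\,y)$. If $y$ has $k$ classes, the conditional probability of $S=s$ is
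\begin{align}\label{eq:post}
\begin{cases}
\mu(\ts\sim t\,|\,y),&\text{if }s=T_t,\ t\in\ca I_F,\\[1mm]
\dfrac{\mu(\ts\not\sim t\text{ for all }t\in\ca I_F\,|\,y)}{q-k},&\text{otherwise.}
\end{cases}
\end{align}

\begin{thm}\label{thm:char}
An access structure is $\Ri$-ideal if and only if some distribution $\mu$ on its patterns satisfies the following conditions:
\begin{itemize}
\item[(C1)] $\omega_\emptyset$ is constant;
\item[(C2)] $\mu(i\in Z)=\mu(\ts\sim\tz)<1$ for all $i\in[n]$;
\item[(C3)] for all $F\in\mathscr F^+$, all $t\in\ca I_F$, and all values $y$ of $\omega_F$ with positive probability,
\[
\mu(\ts\sim t\,|\,y)\le\mu(\ts\sim\tz\,|\,y),\quad \mu(\ts\sim\tz\,|\,y)>0 .
\]
\end{itemize}
In particular, it is decidable whether an access structure is $\Ri$-ideal.
\end{thm}

{\em Proof.} Given an $\Ri$-ideal SSS, put $Z:=\{i:V_i=0\}$, $T_\tz:=0$ and $T_\ts:=S$, and define $T_{Q,B}$ by \eqref{eq:table}. Declare $t\sim t'$ when $T_t=T_{t'}$. This is a random pattern satisfying (C1) and (C2). Both $\omega_F$ and the $T_t$ with $t\in\ca I_F$ are functions of $V_F$. Apply \eqref{eq:sec} to each value of $V_F$ with $\omega_F=y$, taking for $s$ the corresponding value of $T_t$, and sum. This gives the first part of (C3). The second part holds because each value of $V_F$ can occur with $S=0$.

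Conversely, let $\mu$ be given. Choose $q>|\ca I|$ so large that $1/(q-|\ca I|)$ is at most each of the finitely many positive numbers $\mu(\ts\sim\tz\,|\,y)$ in (C3). Then \eqref{eq:post} is maximized at $s=0$, so \eqref{eq:view} holds for $\varPi_2$. By (C2) and Lemma~\ref{lem:real}, $\varPi_2$ is $\Ri$-ideal.

To decide whether $\mu$ exists, enumerate its possible supports. Condition (C1) and the positivity in (C3) depend only on the support. After clearing denominators, the other conditions and the choice of support form a finite system of weak and strict linear inequalities with integer coefficients. \done

\begin{rem}
We make no claim of efficiency for this algorithm. Theorem~\ref{thm:char} does not conflict with the undecidability result of \cite{KY}, because $\varPi_1$ preserves the min-entropy of a share but enlarges its alphabet.
\end{rem}

\section{Existence of Ideal SSSs for Arbitrary Secrets\\ of Large Min-entropy}\label{sec:exist}
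\subsection{Reduction to Uniform Secrets}
Call an $\Ri$-ideal SSS {\em centered} if the secret is $0$ whenever all shares of some qualified set are $0$. The SSS of Lemma~\ref{lem:real} is centered if all $T_{Q,\emptyset}$ are $0$. Centered schemes can be mixed at no cost.

\begin{lem}\label{lem:mix}
Let $q_0\ge2$ be an integer. Suppose that, for every integer $q\ge q_0$, $\varGamma$ has a centered $\Ri$-ideal SSS with a secret uniform on $q$ values. Then $\varGamma$ is $\Ri$-ideal for every $P_S$ with $\Ri(S)\ge\log q_0$.
\end{lem}

{\em Proof.} Let $\ca S$ be the set of secrets. The vector $P_S/P_S(0)$ lies in the polytope
\[
\Bigl\{x\in[0,1]^{\ca S}:x_0=1,\ \sum\nolimits_s x_s\ge q_0\Bigr\}.
\]
A vertex has at most one fractional coordinate. If it had one, the sum constraint would be tight, which is impossible as $q_0$ is an integer. So all vertices are $0/1$ vectors. Hence $P_S$ is a mixture of uniform distributions on sets $U\ni0$ with $|U|\ge q_0$.

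Draw $U$ from this mixture, run the given SSS with secret set $U$, and append $U$ to every {\em nonzero} share. A qualified set either learns $U$ and reconstructs, or holds only zeros and outputs $0$. Inequality \eqref{eq:sec} and the equality $\Pr[V_i=0]=\Pr[S=0]$ hold conditionally on each $U$, and hence unconditionally. Proposition~\ref{prop:lb} completes the proof. \done

\subsection{Uniform Secrets from Graded Models}
Lemma~\ref{lem:mix} needs all large $q$, not only prime powers. We obtain them from a possibly infinite space in which an equation has a well-defined cost.

An {\em atom} is a statement ``$i\in Z$'' or ``$t\sim t'$''. It is {\em visible to $F$} if $i\in F$, or $t,t'\in\ca I_F$, respectively. Suppose that a pattern is attached to each point of a set $\Omega$. For a set $\Phi$ of atoms, let $[\Phi]$ be the set of points at which all of them hold. Let $\ca L$ be the finite family of all sets $[\Phi]$, including $[\emptyset]=\Omega$.

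\begin{de}
These data form a {\em graded model} of $\varGamma$ if, for some $W:\ca L\to(0,1]$ and $0<\theta<1$, the following hold:
\begin{itemize}
\item[(M1)] At every point, $(Q,\emptyset)\sim\tz$, $(Q,Q)\sim\ts$, and $(Q,B)\sim(Q,B-i)$ whenever $i\in Z\cap B$.
\item[(M2)] $W(\Omega)=1$, and $W(X')<W(X)$ whenever $X'\subsetneq X$.
\item[(M3)] $W([i\in Z])=\theta$ for all $i$. Moreover,
\[
W([\Phi]\cap[\ts\sim t])=\theta\,W([\Phi])
\]
if $F\in\mathscr F^+$, $t\in\ca I_F$, and all atoms of $\Phi$ are visible to $F$.
\end{itemize}
\end{de}

The function $W$ need not be a measure, but its large real powers behave like one. The proof uses M\"obius inversion, in the spirit of the critical theorem of Crapo and Rota \cite{CR}.

\begin{lem}\label{lem:graded}
If $\varGamma$ has a graded model, then for every sufficiently large integer $q$ it has a centered $\Ri$-ideal SSS with a secret uniform on $q$ values.
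\end{lem}

{\em Proof.} Define the real number $m$ by $\theta^m=1/q$. Define $\nu$ on $\ca L$ recursively by
\[
\nu(X):=W(X)^m-\sum_{X'\in\ca L,\ X'\subsetneq X}\nu(X').
\]
For large $q$, (M2) gives $|\ca L|\,W(X')^m<W(X)^m$ whenever $X'\subsetneq X$. By induction, $0<\nu(X)\le W(X)^m$. The total mass is $W(\Omega)^m=1$.

Draw $X$ from $\nu$, and declare an atom true if it holds throughout $X$. The equivalence axioms and (M1) are preserved under this operation, and (M1) implies $(Q,Q\setminus Z)\sim\ts$. So we obtain a distribution $\mu$ on patterns, with all $(Q,\emptyset)\sim\tz$. All atoms of $\Phi$ are true exactly when $X\subseteq[\Phi]$, which has probability $W([\Phi])^m$.

By (M3), $\mu(i\in Z)=1/q$. Also, for $F\in\mathscr F^+$ and $t\in\ca I_F$, the event $\ts\sim t$ has probability $1/q$ and is independent of every conjunction of atoms visible to $F$. By inclusion--exclusion, it is independent of $\omega_F$. In $\varPi_2$, the two cases of \eqref{eq:post} therefore equal $1/q$ and $(1-k/q)/(q-k)=1/q$. Lemma~\ref{lem:real} now applies. \done

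Recall that a matroid is {\em algebraic} if it records the algebraic independence of finitely many elements of a field extension.

\begin{thm}\label{thm:exist}
Suppose that $\varGamma$ is
\begin{itemize}
\item[(a)] classically ideal, or
\item[(b)] the port of a matroid representable over a division ring, or
\item[(c)] the port of an algebraic matroid.
\end{itemize}
Then there is an integer $q_0=q_0(\varGamma)\ge2$ such that $\varGamma$ is $\Ri$-ideal for every $P_S$ with $\Ri(S)\ge\log q_0$.
\end{thm}

{\em Proof.} By Lemmas~\ref{lem:mix} and \ref{lem:graded}, it suffices to give a graded model.

(a) Take a classically ideal SSS with $d$ secrets. By Proposition~\ref{prop:lb} every share is uniform on $d$ values. So the SSS is $\Ri$-ideal, and we may name the values so that the zero vector is an outcome. Let $\Omega$ be the set of outcomes, with the patterns from the proof of Theorem~\ref{thm:char}. Let $W$ be the probability, and $\theta:=1/d$. All atoms hold at the zero outcome, so $W>0$. Conditions (M1) and (M2) are immediate. Condition (M3) holds because $S$ is uniform and independent of $V_F$.

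(b) Represent the matroid by linear forms $x_0,\ldots,x_n$ on a finite-dimensional vector space $\Omega$. Write $x_0=\sum_{i\in Q}\lambda_{Q,i}x_i$ for $Q\in\mathscr Q^-$. Put $T_\tz:=0$, $T_\ts:=x_0$ and $T_{Q,B}:=\sum_{i\in B}\lambda_{Q,i}x_i$. Let $i\in Z$ hold on the kernel of $x_i$, and $t\sim t'$ on the kernel of $T_t-T_{t'}$. Take $\theta:=1/2$ and $W(X):=2^{-\operatorname{codim}X}$. Again (M1) and (M2) are immediate. The forms defining atoms visible to $F$ lie in the span of $x_F$, and $x_0-T_t$ does not for $t\in\ca I_F$. As no $x_i$ is zero, (M3) follows.

(c) See Appendix~\ref{app:alg}. \done

\begin{rem}
If $S$ is not uniform on its support and some singleton $\{i\}$ is forbidden, then every $\Ri$-ideal SSS is non-perfect, which is the kind sought in \cite{IS}. Indeed, take $Q\in\mathscr Q^-$ containing $i$, and let $F:=Q-i$. In a perfect SSS, each possible secret $s$ occurs in an outcome $w$ with $w_i=0$. Equality in \eqref{eq:chain} at $y=w_F$ and independence would then give $P_S(s)=P_S(0)$. In particular, for $2\le k\le n$, ideal non-perfect $(k,n)$-threshold schemes exist for all secrets that are non-uniform on their support and have sufficiently large min-entropy.
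\end{rem}

\section{Existence of Ideal SSSs\\ for Bases of Rank-Three Matroids}\label{sec:plane}
The next construction needs no representation of the matroid. Consider a simple rank-three matroid on $[n]$, and let $\mathscr Q^-$ be its family of bases. Two points lie on exactly one line, $\mathscr F^+$ is the family of lines, and $\mathscr Q^-$ consists of the non-collinear triples. Let $h\le\binom n2$ be the number of lines.

\medskip
\noindent{\em Construction $\varPi_3$:} Let $q\ge n^2$, and put
\[
k:=q-1-h,\qquad \gamma:=\frac{(k+1)(q+1-n)-q}{k}>0 .
\]
Draw a uniformly random injection $c$ from the lines to $\mathbb Z_q\setminus\{0\}$. Call the $k$ unused nonzero symbols {\em free}. Draw $(Z,S)$ with probability proportional to the following weights $w_c(Z,s)$. Here $H$ ranges over the lines, and all other sets $Z$ have weight $0$.
\[
\begin{array}{c|ccc}
Z & s=0 & s=c(H) & s\text{ free}\\ \hline
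{[n]} & 1/(q-1) & 0 & 0\\
\text{a line} & 0 & \mathbf 1[H=Z] & 0\\
\{i\} & 1 & \mathbf 1[i\notin H] & (k+1)/k\\
\emptyset & q+1-n & q-n+|H| & \gamma
\end{array}
\]
For each line $L\not\subseteq Z$, choose a map $\tau_L:[n]\setminus L\to\mathbb Z_q$ with
\begin{align}\label{eq:tau}
\tau_L(i)=S\quad\text{for all }i\in Z\setminus L,
\end{align}
by the rule given in Appendix~\ref{app:plane}. For $L\subseteq Z$, put $\tau_L:=0$. For $Q\in\mathscr Q^-$ and $i\in Q$, let $L$ be the line through $Q-i$, and put
\begin{align*}
T_{Q,\emptyset}&:=0,& T_{Q,\{i\}}&:=c(L),\\
T_{Q,Q}&:=S,& T_{Q,Q-i}&:=\tau_L(i).
\end{align*}
Apply $\varPi_1$ to this table.

\begin{thm}\label{thm:plane}
Suppose that the minimal qualified sets of $\varGamma$ are the bases of a rank-three matroid on $[n]$. Then $\varGamma$ is $\Ri$-ideal for every $P_S$ with $\Ri(S)\ge2\log n$.
\end{thm}

{\em Proof.} There are no loops, and parallel elements can be given the same share, so we may assume that the matroid is simple. Appendix~\ref{app:plane} shows that, for every $q\ge n^2$, $\varPi_3$ is a centered $\Ri$-ideal SSS with a secret uniform on $\mathbb Z_q$. Apply Lemma~\ref{lem:mix}. \done

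\begin{cor}\label{cor:three}
If every minimal qualified set of $\varGamma$ has exactly three members, then the following are equivalent:
\begin{itemize}
\item[(i)] $\varGamma$ is $\Ri$-ideal for some $P_S$;
\item[(ii)] $\varGamma$ is a matroid port;
\item[(iii)] $\varGamma$ is $\Ri$-ideal for every $P_S$ of sufficiently large min-entropy.
\end{itemize}
\end{cor}

{\em Proof.} Clearly (iii) implies (i), and (i) implies (ii) by Theorem~\ref{thm:port}. Assume (ii). Minimal qualified sets are independent, so the matroid has rank at least three. If the rank is larger, use Proposition~\ref{prop:MP} and Theorem~\ref{thm:exist}(a). If it is three, the minimal qualified sets are exactly the bases contained in $[n]$, and Theorem~\ref{thm:plane} applies. \done

\begin{rem}
Min-entropy yields new ideal access structures as well as new secret distributions. Take disjoint copies of the Fano and non-Fano matroids, and join points of different copies by two-point lines. The bases of this rank-three matroid define a structure on $14$ participants. A classically ideal SSS for it with $d$ secrets would represent both copies by partitions of degree $d$ \cite{BD}. This forces $d$ to be both even and odd \cite{Mat99}. Yet the structure is $\Ri$-ideal whenever $\Ri(S)\ge\log196$, even with perfect security if $S$ is uniform. Together with Theorems~\ref{thm:port} and \ref{thm:vamos}, this gives
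\[
\{\text{classically ideal}\}\subsetneq\{\Ri\text{-ideal}\}\subsetneq\{\text{matroid ports}\}.
\]
Theorem~\ref{thm:char} describes the middle class by linear inequalities. We leave open whether it has a simple description in matroid terms, and whether every structure in it is $\Ri$-ideal for some uniform secret.
\end{rem}

\appendix

\subsection{Proof of Theorem~\ref{thm:exist}(c)}\label{app:alg}
In an algebraic representation, a qualified set determines the secret only up to finitely many choices. We remove this ambiguity by passing to the formal neighborhood of a general point.

{\em Local equations.} Let $x_0,\ldots,x_n$ represent the matroid over a field $K$, and let $r$ be its rank. Replacing $K$ by its algebraic closure does not change the matroid. The ring $A:=K[x_0,\ldots,x_n]$ is a domain of dimension $r$.

Put $\ell:=1$ in characteristic zero. Otherwise, let $\ell$ be a sufficiently large power of the characteristic. Then $x_e^\ell$ is separable over $K(x_D)$ for every independent set $D$ and every $e$ spanned by $D$. So there is a polynomial $G_{D,e}(X_D,Y)$ over $K$ with
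\[
G_{D,e}(x_D,x_e^\ell)=0,\qquad \partial_YG_{D,e}(x_D,x_e^\ell)\ne0 .
\]
Choose a smooth closed point of $\operatorname{Spec}A$ at which none of these finitely many derivatives vanishes. Subtracting constants from the $x_e$, and translating the polynomials accordingly, we may assume that all $x_e$ vanish at this point.

Let $R$ be the completed local ring there. It is a regular local domain of dimension $r$, and each of its elements is a power series in $x_0,\ldots,x_n$. By the formal implicit function theorem, $G_{D,e}$ is a unit times $Y-\phi_{D,e}(X_D)$, for a power series $\phi_{D,e}$ without constant term. Hence, in $R$,
\begin{align}\label{eq:phi}
x_e^\ell=\phi_{D,e}(x_D).
\end{align}

We need the following observation.
\begin{itemize}
\item[$(*)$] Let $y_1,\ldots,y_r$ lie in the maximal ideal of $R$, and let $R'\subseteq R$ be the ring of power series in them. Suppose that, for some power $\ell'$ of $\ell$, $R'$ contains all $x_e^{\ell'}$. Then $R'$ is a formal power series ring with variables $y_1,\ldots,y_r$, and $\operatorname{Spec}R\to\operatorname{Spec}R'$ is a homeomorphism.
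\end{itemize}
Indeed, $u\mapsto u^{\ell'}$ is a continuous ring endomorphism, so $u^{\ell'}\in R'$ for all $u\in R$. Thus $R$ is integral over $R'$, and $\dim R'=r$. The surjection $K[[Y_1,\ldots,Y_r]]\to R'$ is therefore injective. The map of spectra is closed and surjective by integrality. It is injective because a prime contains $u$ if and only if it contains $u^{\ell'}$.

{\em The model.} Let $\Omega:=\operatorname{Spec}R$, and put
\[
T_\tz:=0,\quad T_\ts:=x_0^\ell,\quad T_{Q,B}:=\phi_{Q,0}(x_B,0_{Q\setminus B}).
\]
At a prime $\mathfrak P$, let $i\in Z$ mean $x_i\in\mathfrak P$, and let $t\sim t'$ mean $T_t-T_{t'}\in\mathfrak P$. Condition (M1) follows from \eqref{eq:phi} and the fact that $x_i$ divides $T_{Q,B}-T_{Q,B-i}$. Each $X\in\ca L$ is closed and contains the maximal ideal. Define
\[
W(X):=\sum_{C}\theta^{\,r-\dim C}>0,
\]
where $C$ ranges over the irreducible components of $X$, without multiplicities.

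{\em Condition (M2).} Since $R$ is a domain, $W(\Omega)=1$. Let $X'\subsetneq X$, and cancel the common components in $W(X)-W(X')$. At least one component of $X$ remains. Each remaining component of $X'$ is properly contained in a remaining component of $X$, and so has smaller dimension. Hence the lowest-degree term of the difference, as a polynomial in $\theta$, is positive. As $\ca L$ is finite, (M2) holds for sufficiently small $\theta>0$.

{\em Condition (M3).} Every $i\in[n]$ lies in a basis $D$. By \eqref{eq:phi}, $(*)$ applies to $x_D$. Hence $[i\in Z]$ is irreducible of dimension $r-1$, and its weight is $\theta$.

Now let $F\in\mathscr F^+$ and $t\in\ca I_F$. The set $F$ is a hyperplane of the matroid that avoids $0$. If $D$ is a basis of $F$, then $D+0$ is a basis of the matroid. By \eqref{eq:phi}, the ring $K[[x_D]]$ contains $x_i^\ell$ for $i\in F$, and therefore $T_u^\ell$ for $u\in\ca I_F$. Put
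\[
z:=(T_\ts-T_t)^\ell=x_0^{\ell^2}-T_t^\ell,
\]
and let $R'$ be the ring of power series in $x_D$ and $z$. It contains $x_0^{\ell^2}$, and hence it contains $x_e^{\ell^3}=\phi_{D+0,e}(x_D,x_0)^{\ell^2}$ for every $e$. By $(*)$, we may count components and dimensions in $\operatorname{Spec}K[[x_D,z]]$.

There, $[\ts\sim t]$ is defined by $z$. If all atoms of $\Phi$ are visible to $F$, then $[\Phi]$ is defined by an ideal $J$ of $K[[x_D]]$. Let $\mathfrak p$ range over the minimal primes of $J$. The components of $[\Phi]$ are given by the primes $\mathfrak pR'$. Those of $[\Phi]\cap[\ts\sim t]$ are given by the primes $\mathfrak pR'+zR'$, and their dimensions are smaller by exactly one. This proves (M3). \done

\subsection{Analysis of Construction $\varPi_3$}\label{app:plane}
We first check \eqref{eq:correct}, assuming \eqref{eq:tau}. If $Q\subseteq Z$, then $Z=[n]$ and $S=0$. If $|Q\cap Z|=2$, then $Z$ is the line through these two points and $S=c(Z)$. If $|Q\cap Z|=1$, we use \eqref{eq:tau}. The case $Q\cap Z=\emptyset$ is trivial.

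Fix a line $L$. We define $\tau_L$ and show that $S$ is uniform given $Y_L$. Let $c'$ be the restriction of $c$ to the lines other than $L$. An entry $T_{Q,\{i\}}$ with $i\in L$ is the symbol of a line avoiding $i$. So $Y_L$ is a function of $(Z\cap L,c',\tau_L)$, and it reveals only $Z\cap L$ when $L\subseteq Z$.

Given $c'$, the symbol $c(L)$ is uniform on the set $O$ of the $k+1$ nonzero symbols not used by $c'$. Since $q\ge n^2$ and $n\ge3$,
\begin{align}\label{eq:room}
|O|=q-h\ge\frac{n(n+1)}2\ge\max\{h,2n\}.
\end{align}
Let $\bar w$ be the average of $w_c$ over $c(L)$. For each $Z$, the total $\sum_sw_c(Z,s)$ does not depend on $c$. Hence the distribution of $(Z,S)$ given $c'$ is proportional to $\bar w$. Put $N:=[n]\setminus L$. For $s\in O$, the table of weights gives
\begin{align}
\bar w(\{i\},s)&=1+\frac{\mathbf 1[i\in N]}{k+1},\label{eq:bar1}\\
\bar w(\emptyset,s)&=q+1-n-\frac{|N|}{k+1}.\label{eq:bar2}
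\end{align}
There are three cases.

\medskip
{\em Case 1): $L\subseteq Z$.} Either $Z=[n]$ and $S=0$, with weight $1/(q-1)$, or $Z=L$ and $S=c(L)$, with weight $1$. Here $Y_L$ carries no information on $c$, so $c(L)$ is uniform on the $q-1$ nonzero symbols. Hence $S$ is uniform. This case has total weight $q/(q-1)$.

\medskip
{\em Case 2): $Z\cap L=\{j\}$.} Let $\tau_L(i)$ be the symbol of the line through $i$ and $j$. This satisfies \eqref{eq:tau} and is determined by $c'$ and $j$. A symbol $c(H)$ with $j\in H\ne L$ has weight $1$, coming from $Z=H$. Every other symbol has weight $1$ coming from $Z=\{j\}$, by the table and \eqref{eq:bar1}. Hence $S$ is uniform given $c'$. For each $j\in L$, this case has total weight $q$.

\medskip
{\em Case 3): $Z\subseteq N$.} Put $\rho:=q+1-|L|$. We claim that
\begin{align}
\sum_{Z\subseteq N}\bar w(Z,s)&=\rho\qquad(s\in\mathbb Z_q),\label{eq:col}\\
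\sum_{Z:\,i\in Z\subseteq N}\ \sum_s\bar w(Z,s)&=\rho\qquad(i\in N).\label{eq:row}
\end{align}
For $s=0$, the sum in \eqref{eq:col} is $q+1-n+|N|=\rho$. For $s\in O$, we get the same value from \eqref{eq:bar1} and \eqref{eq:bar2}. For $s=c(H)$ with $H\ne L$, the sum is
\[
(q-n+|H|)+|N\setminus H|+\mathbf 1[H\subseteq N].
\]
This equals $\rho$ because $|H\cap L|+\mathbf 1[H\subseteq N]=1$. For \eqref{eq:row}, let $d_i$ be the number of lines through $i$. The set $Z=\{i\}$ has total weight $1+(h-d_i)+(k+1)=q+1-d_i$. Exactly $d_i-|L|$ lines through $i$ avoid $L$, and each has weight $1$. This proves the claim.

We now construct weights $a(\tau)\ge0$ on the maps $\tau:N\to\mathbb Z_q$, depending only on $L$ and $c'$, such that
\begin{align}\label{eq:decomp}
\sum_{\tau:\,\tau^{-1}(s)=Z}a(\tau)=\bar w(Z,s)\qquad(Z\subseteq N,\ s\in\mathbb Z_q).
\end{align}
Let $h'$ be the number of lines contained in $N$. For each such line $H$, spread weight $1$ uniformly over the maps that equal $c(H)$ on $H$ and send $N\setminus H$ injectively into $O$. Such maps exist by \eqref{eq:room}. They account for the pairs $(H,c(H))$ exactly. To a pair $(\{i\},s)$ they contribute nothing if $s\notin O$, and at most $h'/|O|\le1\le\bar w(\{i\},s)$ if $s\in O$.

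The remaining weights of the pairs $(\{i\},s)$ form an $N\times\mathbb Z_q$ matrix with entries in $[0,2]$. By \eqref{eq:row}, its row sums are $\rho-h'$. By \eqref{eq:room}, its column sums are at most
\[
2|N|\le 2n+1-|L|\le\rho-h'.
\]
We can thus add nonnegative rows to obtain a square matrix whose row and column sums all equal $\rho-h'$. By the Birkhoff--von Neumann theorem, the original matrix is a nonnegative combination of injections $N\to\mathbb Z_q$, of total weight $\rho-h'$. Add these weights to $a$. Now \eqref{eq:decomp} holds for all $Z\ne\emptyset$. It also holds for $Z=\emptyset$, since by \eqref{eq:col} both sides sum to $\rho$ over all $Z\subseteq N$.

Given $(c,Z,S)$, draw $\tau_L$ among the maps $\tau$ with $\tau^{-1}(S)=Z$, with probability $a(\tau)/\bar w(Z,S)$, independently for different lines. Then \eqref{eq:tau} holds. Given $c'$ and $Z\subseteq N$, the probability of $(\tau_L,S)=(\tau,s)$ is proportional to $a(\tau)$, which does not depend on $s$. Hence $S$ is uniform given $(c',\tau_L)$. This case has total weight $q\rho$.

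\medskip
In all three cases $S$ is uniform given $Y_L$, so \eqref{eq:view} holds and $\Pr[S=0]=1/q$. Adding the weights of the cases, we obtain for $j\in L$
\[
\Pr[j\in Z]=\frac{q/(q-1)+q}{q/(q-1)+q|L|+q\rho}=\frac1q .
\]
Every point lies on a line, so Lemma~\ref{lem:real} shows that $\varPi_3$ is $\Ri$-ideal. It is centered because all $T_{Q,\emptyset}$ are $0$. \done

\end{document}
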